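# Cheap applications as prices in matching markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When applying becomes cheaper, students send more applications and each one is less likely to succeed. We determine where this leads in equilibrium. We study the large-market limit of a game with any finite number of student types and university classes. Students have match values in $(0,1]$ and pay $c$ per application, universities see independent noisy signals, and the matching is stable. The market is *thick* if a student has more than $1/c$ universities of each kind that she considers.

Every equilibrium of a thick market is, up to error $c$, a competitive equilibrium. The price of a seat is $c$ divided by the admission probability, and each student buys as if her values were multiplied by one uniform random number. As $c\to0$, prices have a unique limit if the signal distributions have asymptotically proportional tails. With equal-variance Gaussian signals, every limit is stable for the noiseless preferences.

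This gives tight bounds on total match value, before application costs, in thick markets as $c\to0$. Equilibria achieve at least $3/4$ of the optimum when signals are pure noise, $1/R-1/(4R^2)$ when tail likelihood ratios are at most $R$, and $1/2$ when better matches produce higher signals. With Gaussian signals of any fixed positive strength, there are thick markets in which lowering the cost essentially halves the payoffs of both sides.

## 1 Introduction

A student deciding where to apply knows things that universities do not, such as where she would fit in and which offers she would take. When applications are costly, her choices reveal some of this. Common applications and one-click job boards have made applying cheap. How much of the information survives, and how much can the two sides lose?

Weinberg and Zou [WZ16] raised this question in a symmetric random market. Each student has synergy with her favorite university and applies to her top $K$. As $K$ grows, fewer of the synergistic matches form, and both sides can suffer. They left open what happens when students have synergy with universities other than their favorite, and when costly applications are chosen in equilibrium.

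The equilibrium problem is difficult because a portfolio of applications is a combinatorial choice, and every admission probability depends on everyone's portfolio. We show that it becomes simple when applications are cheap and students have many comparable places to apply. If an application costs $c$ and succeeds with probability $p$, then $c/p$ is the cost of generating one offer. These ratios turn out to be market-clearing prices, although nobody sets them. So the applications as a whole can sort students well even when universities learn nothing from reading them.

### 1.1 Overview of Results

As in [WZ16], the number of students tends to infinity with all other parameters fixed. Limits as $c\to0$ are taken afterwards. Our equilibria include all limits of Bayes–Nash equilibria of the finite games (Proposition 1). The following results concern thick markets with independent signals.

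**Equilibria are competitive.** Give each student a uniform random number $\theta\in[0,1]$, and let her buy the seat that maximizes $\theta\cdot\text{value}-c/p$. Up to error $c$, this describes where she enrolls in every equilibrium, and the prices $c/p$ clear the market (Theorem 1). The error does not depend on the signals or on the number of types and classes. Theorem 2 identifies the limit as $c\to0$. When signals are pure noise, every equilibrium is close to the solution of one convex program (Theorem 3).

**The loss in match value is bounded.** Let $W$ be the match value per student before costs, and let OPT be its full-information maximum. Every equilibrium satisfies the following bounds, and no coefficient of OPT can be improved (Theorems 4 and 5).

| Signals | Guarantee |
|---|---|
| Pure noise | $W\ge\frac34\,\mathrm{OPT}-2c$ |
| Tail likelihood ratios at most $R$ | $W\ge\left(\frac1R-\frac1{4R^2}\right)\mathrm{OPT}-2c$ |
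| Increasing in match value | $W\ge\frac12\,\mathrm{OPT}-\frac c2$ |

The guarantee for informative signals is worse than the guarantee for noise. A flood of applications pushes cutoffs into the tail, where a slight Gaussian advantage becomes an absolute priority. Favored students then face no price, and they take seats that they barely prefer to their alternatives. This is a different way for both sides to suffer from the one in [WZ16].

We also bound the inefficiency of application caps (Theorem 6) and show that the thickness threshold $1/c$ has the right order (Proposition 2).

### 1.2 Related Work

**Equilibrium Applications.** Chade and Smith [CS06] solve one student's portfolio problem. Chade, Lewis and Smith [CLS14] study equilibrium with two colleges. Beyhaghi, Saban and Tardos [BST17] study capped lists with two tiers, and prove uniqueness of the symmetric equilibrium and a factor-two welfare bound under conditions on tier sizes and values. Arnosti, Johari and Kanoria [AJK21] study application and screening costs with ex ante identical agents. Kircher [Kir09] obtains a competitive limit as application costs vanish, but there firms post wages. We allow any finite pattern of values and signals, with no posted prices.

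**Noise in Large Markets.** Peng and Garg [PG24] show that, with complete lists and a common student quality, a market with many colleges removes light-tailed noise and amplifies long-tailed noise. The role of the tails in Theorem 2 is the same effect. In their model, long-tailed noise makes admission random. With costly applications, it leads to sorting by price.

**Lotteries and Burnt Money.** Wasteful effort is known to be able to replace prices [HR08, GH]. Approximate Pareto efficiency has been proved for raffles [ILWM17] and parallel lotteries [AR22], where agents solve portfolio problems like ours with a budget of tickets. Theorem 6 uses the efficiency notion of [ILWM17]. Johari and Tsitsiklis [JT04] prove a $3/4$ bound for proportional sharing, using a distorted objective that equilibria maximize. Theorem 3 and the case $R=1$ of Theorem 4 are analogous. Their loss comes from market power, whereas our students are negligible and the loss comes from applying simultaneously.

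**Stable Matchings with Short Lists.** Equations (1) below, and the argument that they have one solution, are those of Arnosti [Arn22]. They extend the system in [WZ16]. We connect them to finite games using the monotone description of stability [Ada00, Fle03] and a local tree approximation, as used for example in [AASY25].

## 2 Model and Preliminaries

### 2.1 Our Model

**Students and Universities.** There are $n$ students with independent types from a finite set. Type $t$ has probability $\mu_t>0$. Universities fall into finitely many classes. Class $j$ has $\lceil M_jn\rceil$ universities with $L$ seats each, and we put $S_j=LM_j>0$.

**Options.** Type $t$ has its own nonempty finite set $E_t$ of *options*. An option $e$ consists of

- a class $j(e)$ (we write $e\in j$ for $j(e)=j$),
- a value $v_e\in(0,1]$,
- an atomless signal distribution $D_e$ on $\mathbb R$, with tail $\bar D_e(y)=D_e((y,\infty))$, and
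- a multiplicity $N_e\in\{1,2,\dots,\infty\}$.

The student privately knows $N_e$ universities of class $j(e)$ that fit her in this way, where $N_e=\infty$ means that the number tends to infinity with $n$. Her universities are distinct, uniformly random within their classes, and independent of other students'. She ranks them by value, breaking ties by a fixed order on options and at random within an option.

The base-plus-bonus model of [WZ16] has one type, one class and two options, of multiplicities $1$ and $\infty$.

**Applications and Admissions.** A student chooses a *portfolio*, containing at most $N_e$ applications of each option $e\in E_t$. She pays $c\in(0,1)$ for each. Every application generates an independent signal from its $D_e$. Universities rank applicants by signal and prefer any applicant to an empty seat. A stable matching for these rankings is then selected by any rule, for instance university-proposing deferred acceptance [GS62].

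**Utilities.** A student's *payoff* is her expected match value minus her spending on applications. We write $W$ for the expected match value per student. If the university enjoys the same match value as the student, then $W$ is also the universities' payoff.

**Thickness and the Benchmark.** An option is *thick* if $N_e>1/c$. A market is thick if all its options are. An *allocation* is a vector $z\ge0$ such that
$$\sum_{e\in E_t}z_e\le1\ \text{ for all }t,\qquad Z_j:=\sum_t\mu_t\sum_{e\in E_t,\ e\in j}z_e\le S_j\ \text{ for all }j.$$
Let OPT be the largest value $\sum_t\mu_t\sum_{e\in E_t}z_ev_e$ of an allocation supported on thick options. In a thick market, this is the unrestricted optimum.

**Signal Strength.** Signals have *ratio at most $R$* if $\bar D_e\le R\bar D_{e'}$ for all $e,e'$ in the same class. The case $R=1$ is *pure noise*. Signals are *monotone* if $\bar D_e\ge\bar D_{e'}$ whenever $e,e'$ are in the same class and $v_e\ge v_{e'}$.

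### 2.2 The Large Market

A *profile* is a finitely supported distribution $\sigma$ on portfolios $a$, each labeled with a type $t(a)$, whose type marginal is $\mu$. List the applications of $a$ as $e_1(a),e_2(a),\dots$ from best to worst. The admission probabilities $p=(p_e)$ solve
$$
\begin{aligned}
r_e&=\sum_a\sigma_a\sum_{i:\,e_i(a)=e}\ \prod_{l<i}\bigl(1-p_{e_l(a)}\bigr),\\
\Lambda_j(y)&=\frac1{M_j}\sum_{e\in j}r_e\bar D_e(y),\\
p_e&=\int\Pr\bigl[\mathrm{Poi}(\Lambda_{j(e)}(y))<L\bigr]\,D_e(dy).
\end{aligned}\tag{1}
$$
Here $r_e$ counts the applications whose senders have no better offer. An application is admitted if fewer than $L$ such applications beat it.

We call $\sigma$ an *equilibrium* if every portfolio in its support maximizes its type's payoff when applications are admitted independently with probabilities $p$.

**Proposition 1.** *For every profile, (1) has exactly one solution. Fix the market and the cost $c$, or replace the cost by a fixed cap on portfolio size. Any sequence of Bayes–Nash equilibria with $n\to\infty$ has a subsequence along which the expected distribution of portfolios converges to an equilibrium $\sigma$. Along it, the outcome of each portfolio converges in law to its outcome under independent admissions with probabilities $p$. In particular, equilibria exist.*

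The proof is in Appendix A. It follows that our welfare bounds hold in the finite games with an additional $o(1)$ error.

Write $\Lambda_j=\Lambda_j(-\infty)$, and let $X_j=\sum_{e\in j}r_ep_e$ be the enrollment in class $j$. Substituting $\lambda=\Lambda_j(y)$ in (1) gives
$$X_j=M_j\int_0^{\Lambda_j}\Pr[\mathrm{Poi}(\lambda)<L]\,d\lambda=M_j\,\mathbb E\min\{\mathrm{Poi}(\Lambda_j),L\}.\tag{2}$$

**Lemma 1.** *The solution of (1) has the following properties.*

1. *There is a random cutoff $B_j\in[-\infty,\infty)$ with $p_e=\mathbb E\bar D_e(B_j)$ for all $e\in j$.*
2. *For $e\in j$, we have $p_e\ge1-X_j/S_j$ and $p_e\ge\exp(-\Lambda_j)>0$.*
3. *If $e$ occurs in a portfolio in the support of $\sigma$, then $p_e<1$.*

*Proof.* For part 1, let $B_j$ have distribution function $y\mapsto\Pr[\mathrm{Poi}(\Lambda_j(y))<L]$. For part 2, note that $p_e\ge\Pr[\mathrm{Poi}(\Lambda_j)<L]$, which is at least $1-X_j/S_j$ by (2). For part 3, induct down the portfolio. If the earlier applications have admission probability below one, then $r_e>0$. Hence $\Lambda_j(y)>0$ for $D_e$-almost every $y$, and $p_e<1$. ∎

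## 3 Solving the application game

Consider first a student who values many universities at $v$, each of which admits her with a small probability $p$. She adds applications until $pv\Pr[\text{no offer}]$ falls to $c$. If $\pi=c/p<v$, she is therefore matched with probability about $1-\pi/v$. This is also the probability that a buyer with value $\theta v$ accepts the price $\pi$, where $\theta$ is uniform on $[0,1]$. We will see that a single $\theta$ accounts for her entire portfolio.

Given an equilibrium, define
$$\pi_e=\frac c{p_e},\qquad U_t(\theta)=\max_{e\in E_t\cup\{\bot\}}(\theta v_e-\pi_e),$$
where $\bot$ means being unmatched and $v_\bot=\pi_\bot=0$. For a portfolio $a$, let $V_a$ be the value of its best offer, or $0$ if there is none. Let $F_a$ be the distribution function of $V_a$, and put
$$W_a=\mathbb EV_a,\qquad \varphi_a(v)=\mathbb E(v-V_a)^+=\int_0^vF_a.$$

**Lemma 2.** *Let $a$ be in the support of an equilibrium. Then*
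$$\varphi_a(v_e)\le\pi_e\quad\text{for every thick }e\in E_{t(a)},\tag{3}$$
$$\varphi_a(v_e)\ge\pi_e-c\ \text{ and }\ \pi_e\le v_e\quad\text{for every }e\text{ occurring in }a.\tag{4}$$

*Proof.* An optimal portfolio has at most $1/c$ applications, so one more of any thick option $e$ is available. It would add value $p_e\varphi_a(v_e)$, which gives (3).

Now remove one application of option $e$, obtaining $a'$. Optimality gives $p_e\varphi_{a'}(v_e)\ge c$, so $\pi_e\le\varphi_{a'}(v_e)\le v_e$. Finally,
$$\varphi_a(v_e)=(1-p_e)\varphi_{a'}(v_e)\ge(1-p_e)\pi_e=\pi_e-c.\qquad∎$$

**Theorem 1.** *Consider any equilibrium of a thick market, and a portfolio of type $t$ in its support. The option $e^*$ at which the student enrolls can be coupled with a uniform $\theta\in[0,1]$ so that the following hold.*

1. *She buys a best seat: $\theta v_{e^*}-\pi_{e^*}\ge U_t(\theta)-c$ almost surely.*
2. *Markets clear: $\pi_e(1-X_j/S_j)\le c$ for every class $j$ and every $e\in j$.*
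3. *Her payoff is within $c\,(2+\ln(1/c))$ of $\int_0^1U_t(\theta)\,d\theta/\theta$.*

*Proof.* List her applications as $e_1,\dots,e_k$, and let $Q_i=\prod_{l\le i}(1-p_{e_l})$, with $Q_0=1$. Put $e^*=e_i$ when $\theta\in(Q_i,Q_{i-1}]$, and $e^*=\bot$ when $\theta\le Q_k$. This gives $e^*$ the correct law.

The value $v_{e^*}$ is nondecreasing in $\theta$. Hence $F_a(v)\le\theta$ for $v<v_{e^*}$, and $F_a(v)\ge\theta$ for $v\ge v_{e^*}$. It follows that $v_{e^*}$ maximizes $\theta v-\varphi_a(v)$ over $v\ge0$. For every $e\in E_t\cup\{\bot\}$, Lemma 2 now gives
$$\theta v_e-\pi_e\le\theta v_e-\varphi_a(v_e)\le\theta v_{e^*}-\varphi_a(v_{e^*})\le\theta v_{e^*}-\pi_{e^*}+c.$$
This is part 1. Part 2 follows from Lemma 1(2). Part 3 is a calculation, given in Appendix B. ∎

### 3.1 The Limit and Its Uniqueness

**Definition 1.** A *competitive equilibrium* consists of prices $\pi_e\in[0,\infty]$ and, for each type $t$, a joint law of a uniform $\theta$ and a choice $e^*\in E_t\cup\{\bot\}$ that attains $U_t(\theta)$. The choices must respect the capacities $S_j$, and every class containing an option with a positive price must be full.

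**Theorem 2.** *Fix a market in which all multiplicities are infinite and all signal distributions are unbounded above.*

1. *Every sequence of equilibria with $c\to0$ has a subsequence whose prices and enrollments converge to a competitive equilibrium. In the limit, type $t$ has expected match value $U_t(1)$, payoff $\int_0^1U_t(\theta)\,d\theta/\theta$, and spending $\mathbb E[\pi_{e^*}/\theta]$.*

2. *Suppose there are constants $w_e>0$ such that, within each class, $\bar D_e(y)/\bar D_{e'}(y)\to w_e/w_{e'}$ as $y\to\infty$. Then the limiting prices are $\pi_e=\rho_{j(e)}/w_e$, where $\rho$ is the unique vector for which prices of this form are competitive. Prices, payoffs and each type's distribution of match values therefore have the same limit along all sequences of equilibria. Limiting total spending is positive unless some allocation gives every student one of her highest-value options.*

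3. *Suppose instead that $D_e=\mathcal N(m_e,1)$. Then every limit is stable for the noiseless scores $m_e$. That is, if type $t$ gets less than $v_e$ with positive probability, where $e\in E_t$, then class $j(e)$ is filled through options $e'$ with $m_{e'}\ge m_e$.*

We defer the proof to Appendix B. Part 2 covers signals $m_e+\text{noise}$ with standard exponential, logistic or Gumbel noise, where $w_e=\exp(m_e)$. A stronger signal acts as a discount on the price. It also covers Pareto noise, where $w_e=1$ and the signals have no effect in the limit.

For example, take one type with one option of value $1$, and $S<1$ seats per student. The limiting price is $1-S$, and spending tends to $(1-S)\ln\frac1{1-S}$. Once applications are cheap, halving their cost roughly doubles their number and saves the students almost nothing.

## 4 Utilities of equilibria

For an allocation $z$, let $Y_t$ be the random value that it gives type $t$, and let $G_t$ be the distribution function of $Y_t$. Integrals in this section are over $[0,1]$. Put
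$$\beta(R)=\frac1R-\frac1{4R^2}.$$
The next lemma compares the cost of $z$ with the cost of the equilibrium allocation. We let the application cost depend on the portfolio, so that the lemma also covers caps.

**Lemma 3.** *Let signals have ratio at most $R$, let $\sigma$ be a profile, and let $z$ be an allocation. Suppose each portfolio $a$ in the support has a number $c_a>0$ such that*

- *$\varphi_a(v_e)\le c_a/p_e$ for all $e\in E_{t(a)}$ with $z_e>0$, and*
- *$\varphi_a(v_e)\ge c_a(1/p_e-1)$ for all $e$ occurring in $a$.*

*Then*
$$\sum_a\frac{\sigma_a}{c_a}\int\Bigl[F_a(1-F_a)-\frac1RF_a(1-G_{t(a)})\Bigr]\ge-2,\tag{5}$$
$$\sum_a\frac{\sigma_a}{c_a}\bigl(W_a-\beta(R)\,\mathbb EY_{t(a)}\bigr)\ge-2.\tag{6}$$

*Proof.* Ignore classes with no options, and let $q_j=\max_{e\in j}p_e$. By Lemma 1(1), $q_j/R\le p_e\le q_j$ for $e\in j$. Fubini's theorem gives $\int F_a(1-G_t)=\mathbb E\varphi_a(Y_t)$ and $\int F_a(1-F_a)=\mathbb E\varphi_a(V_a)$. By the two hypotheses, the left side of (5) is therefore at least
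$$\sum_j\Bigl[X_j\Bigl(\frac1{q_j}-1\Bigr)-\frac{Z_j}{q_j}\Bigr].$$
Since $Z_j\le S_j$, Lemma 1(2) gives $Z_j-X_j\le Z_j(1-X_j/S_j)\le Z_jq_j$. So the last sum is at least $-\sum_j(X_j+Z_j)\ge-2$.

For (6), observe that $(1-F)^2+F/R=\beta(R)+\bigl(1-F-\frac1{2R}\bigr)^2$. For $F,G\in[0,1]$, it follows that
$$(1-F)^2+\frac{F(1-G)}R\ge(1-G)\Bigl[(1-F)^2+\frac FR\Bigr]\ge\beta(R)(1-G).$$
Equivalently, $(1-F)-\beta(R)(1-G)\ge F(1-F)-F(1-G)/R$. Integrate and apply (5). ∎

### 4.1 Weak signals

With pure noise, the market behaves like a planner who evaluates each student's lottery by the better of two independent draws from it. This planner maximizes
$$\sum_t\mu_t\,\mathbb E\max\{Y_t,Y_t'\}=1-\sum_t\mu_t\int G_t^2$$
over all allocations. The objective is concave in $z$ and strictly concave in $(G_t)$. So the optimal distribution functions $F_t^*$ are unique.

**Theorem 3.** *In a thick market with pure noise, every equilibrium satisfies*
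$$\sum_a\sigma_a\int\bigl(F_a-F^*_{t(a)}\bigr)^2\le2c.$$

*Proof.* By Lemma 2, we may apply (5) with $R=1$ and $c_a=c$ to the planner's allocation. This gives $\sum_a\sigma_a\int F_a(F_a-F^*_{t(a)})\le2c$. The equilibrium enrollments form an allocation, so the planner's first-order condition gives $\sum_a\sigma_a\int F^*_{t(a)}(F_a-F^*_{t(a)})\ge0$. Subtract the second inequality from the first. ∎

**Theorem 4.** *If signals have ratio at most $R$, then every equilibrium has*
$$W\ge\beta(R)\,\mathrm{OPT}-2c.$$
*For every $R\ge1$ and $\eta>0$, there is a market with infinite multiplicities and ratio at most $R$ in which, for all small $c$, every equilibrium has $W\le(\beta(R)+\eta)\,\mathrm{OPT}$.*

The bound is (6) with $c_a=c$ and $z$ attaining OPT. The tight examples are in Appendix C. For $R>1$ they use signals that favor lower-value applicants, as when universities care about something other than fit.

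If $c$ is a fee, and so only a transfer, then $W$ measures total surplus. In a thick market with pure noise, an arbitrarily small uniform fee thus secures nearly $3/4$ of the optimum, with no knowledge of anyone's values.

There is no such guarantee when everyone applies everywhere for free. Take one class with $S$ seats per student and pure noise. Let a fraction $S$ of students have value $1$ and the rest have value $S$. Deferred acceptance treats all students alike, so $W\le2S^2$, while $\mathrm{OPT}=S$.

### 4.2 Informative signals

**Theorem 5.** *If signals are monotone, then every equilibrium has $W\ge(\mathrm{OPT}-c)/2$.*

*For every $\delta,\eta>0$, there is a market with infinite multiplicities and signals $D_e=\mathcal N(\delta v_e,1)$, and there are costs $c_0>c_1>0$, such that:*

- *at cost $c_0$, both $W$ and the average student payoff exceed $1-\eta$ in every equilibrium;*
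- *at each cost $c<c_1$, both are below $\frac12+\eta$ in every equilibrium.*

*Proof.* For a class with $X_j>0$, let $e'$ be an option of lowest value among those in class $j$ that are used in equilibrium, and put $\nu_j=v_{e'}$. Let $a$ be in the support, and let $e\in j$ be a thick option of its type.

We claim that $\varphi_a(v_e)\le\nu_j$. If $v_e<\nu_j$, this follows from $\varphi_a(v)\le v$. Otherwise, monotonicity and Lemma 1(1) give $p_e\ge p_{e'}$, and Lemma 2 gives $\varphi_a(v_e)\le\pi_e\le\pi_{e'}\le\nu_j$.

Taking a convex combination of this bound and (3), and using Lemma 1(2),
$$v_e-W_a\le\varphi_a(v_e)\le\frac{X_j}{S_j}\nu_j+\Bigl(1-\frac{X_j}{S_j}\Bigr)\pi_e\le\frac{X_j\nu_j}{S_j}+c.$$
This also holds when $X_j=0$, with $\nu_j=0$. Multiply by $\sigma_az_e$, where $z$ attains OPT, and sum. Since $Z_j\le S_j$, we get
$$\mathrm{OPT}-W\le\sum_jX_j\nu_j+c\le W+c.$$

For the example, take two classes with $S_1=S_2=\frac12$ and two types of mass $\frac12$. A *flexible* student has value $1$ in class 1 and value $1-\varepsilon$ in class 2. An *inflexible* student has value $1-\varepsilon$ in class 1 and no other option.

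First let $\varepsilon=0$, with ties broken toward class 1. The signals are then pure noise. Zero prices are competitive, with the flexible students placed in class 2. By Theorem 2(2), payoffs tend to $1$ as $c\to0$. Fix $c_0$ such that every equilibrium has average payoff above $1-\eta$.

The same holds at cost $c_0$ for all small $\varepsilon>0$. Indeed, equilibrium profiles lie in a compact simplex. Equations (1) are continuous in $(p,\sigma,\varepsilon)$, and so is the payoff of each portfolio. Hence any limit of equilibria as $\varepsilon\to0$ is an equilibrium for $\varepsilon=0$, and the payoffs converge.

Fix such an $\varepsilon>0$ and let $c\to0$. Suppose a limit placed a positive mass of inflexible students in class 1. Then a positive mass of flexible students would get less than $1$, contradicting Theorem 2(3). So every limit has $W\le\frac12$, which gives $c_1$. Both claims follow because the average payoff is at most $W$. ∎

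In this example, the flexible students' advantage $\delta\varepsilon$ hardly matters at cost $c_0$. As applications multiply, it becomes decisive. These students gain $\varepsilon$ each, while the other half of the students go unmatched and half of the seats stay empty.

### 4.3 Caps, rare synergy, and unread applications

Suppose now that applications are free, but each student may send at most $K$.

**Theorem 6.** *Suppose all multiplicities are at least $K$ and signals have ratio at most $R$. In any equilibrium with cap $K$, no allocation gives every type more than $(1+2/K)/\beta(R)$ times its equilibrium payoff. With pure noise, the factor is $\frac43(1+2/K)$.*

The proof, in Appendix C, uses the opportunity cost of an application in place of $c$.

The lower bounds in Theorems 4 and 5 hold in all markets, but their benchmark counts only thick options. This restriction is necessary.

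**Proposition 2.** *Suppose signals are pure noise, $S=\sum_jS_j<1$, and every type has a thick option of value at least $\varepsilon$ in every class. In any equilibrium, a student enrolls through option $e$ with probability at most $cN_e/((1-S)\varepsilon)$.*

*Proof.* Some portfolio $a$ in the support is unmatched with probability at least $1-S$, so $\varphi_a(\varepsilon)\ge(1-S)\varepsilon$. All options in a class have the same admission probability. By (3), it is at most $c/((1-S)\varepsilon)$. Take a union bound over the at most $N_e$ applications of option $e$. ∎

In such a market, synergy with $o(1/c)$ universities is lost as $c\to0$. This is the effect identified in [WZ16], now in equilibrium. Synergy with more than $1/c$ universities is covered by the $3/4$ guarantee.

**Remark.** The bounds survive when universities economize on reading. Suppose the universities of a class read each application independently with some probability. They score a read application by a nondecreasing function of its signal, give unread applications a default score, and break ties at random.

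Encoding the score and the tie-breaker as one real number gives another market in our model. The chance that the new score exceeds a threshold is a nondecreasing function of the old signal, so monotonicity and the ratio bound are inherited. Theorem 1 and the lower bounds in Theorems 4 and 5 therefore hold whichever such policies are chosen, even if they depend on $c$. Here $W$ is measured before reading costs.

## 5 Discussion and Future Work

In a thick market, cheap applications act as prices. This determines how much match value can be lost: a quarter with pure noise, and a half with monotone signals. It does not protect students from the expense of applying. In the example after Theorem 2, they spend almost their whole match value when $S$ is small.

Several questions remain. We let $n\to\infty$ before $c\to0$, and it would be useful to know whether $cn\to\infty$ suffices. We do not characterize the limit when multiplicities are of order $1/c$ and bind, or which reading policies universities choose. We do not know the exact guarantee for signals that are both monotone and of bounded ratio, or whether the factor in Theorem 6 is tight.

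## A Omitted proof of Proposition 1

**Uniqueness.** Write (1) as $p=\Gamma(p)$. The map $\Gamma$ is continuous and order-preserving. So $\Gamma^h(\mathbf 0)$ and $\Gamma^h(\mathbf 1)$ converge to its least and greatest fixed points $p^-\le p^+$. The corresponding vectors $r$ satisfy $r^+\le r^-$.

Total enrollment equals $\sum_a\sigma_a\bigl(1-\prod_i(1-p_{e_i(a)})\bigr)$, so it is at least as large at $p^+$ as at $p^-$. By (2), it is also a strictly increasing function of each $r_e$. Hence $r^+=r^-$, and $p^+=p^-$.

**A local description of stability.** Fix a stable matching of a finite market. Call an application *live* if its sender is not matched to a university that she prefers. Call it *admitted* if fewer than $L$ live applications to the same university have higher signals.

Consider a live application from $s$ to $u$. If $s$ is matched to $u$, then by stability so is the sender of every live application to $u$ with a higher signal. So the application is admitted. If $s$ is not matched to $u$, then by stability $u$ has $L$ students with higher signals, and the application is not admitted. Thus each student enrolls at her first admitted application. An application is live exactly when no earlier application on its list is admitted.

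For a $0$–$1$ vector $I$ indexed by applications, call an application *$I$-live* if $I$ vanishes on all earlier applications of its list. Let $T(I)$ indicate the applications that are beaten by fewer than $L$ $I$-live applications. The map $T$ is order-preserving. The admission vector $I$ of every stable matching is a fixed point, so
$$T^h(\mathbf 0)\le I\le T^h(\mathbf 1)\quad\text{for all }h.\tag{7}$$

**Passing to the limit.** A portfolio with more than $1/c$ applications is worse than the empty one. So, with a cost or a cap, only finitely many portfolios matter, and the finite games have equilibria. Pass to a subsequence along which the expected distribution of portfolios converges to some $\sigma$.

Fix $h$, and give any one student any fixed portfolio. The two bounds in (7) for her applications depend only on a neighborhood of bounded radius in the graph of applications. Explore this neighborhood breadth first.

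Students act independently, and each applies to a given university with probability $O(1/n)$. At a newly found university of class $j$, consider the number of new students who hold portfolio $a$ and send their $i$th application there, where $e_i(a)\in j$. These numbers are asymptotically independent Poisson variables with means $\sigma_a/M_j$. Since lists are bounded, the other applications of these students go to new universities with probability $1-o(1)$. So the neighborhood converges in total variation to the corresponding branching tree, uniformly in the chosen student.

On this tree, the coordinates of $T^h(\mathbf 0)$ at the root's applications are independent, with means $\Gamma^h(\mathbf 0)_e$. This follows by induction on $h$. Distinct applications depend on disjoint subtrees. By Poisson thinning, the number of $T^{h-1}(\mathbf 0)$-live competitors with signal above $y$ is Poisson with mean $\Lambda_j(y)$, computed from $\Gamma^{h-1}(\mathbf 0)$. The same holds with $\mathbf 1$ in place of $\mathbf 0$.

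Let $n\to\infty$ and then $h\to\infty$ in (7). The student's admissions converge in law to independent admissions with probabilities $p$. So the payoff of each portfolio converges, uniformly over students. A portfolio with $\sigma_a>0$ is a best response for some student for all large $n$, and hence is a best response in the limit. ∎

## B Omitted Proofs from Section 3

**Proof of Theorem 1(3).** Keep the coupling from part 1. By Lemma 1, $0<p_{e_i}<1$. Put
$$\lambda_i=\int_{Q_i}^{Q_{i-1}}\frac{d\theta}\theta=-\ln(1-p_{e_i}).$$
Since $p\le-\ln(1-p)\le p/(1-p)$, we have $\pi_{e_i}-c\le c/\lambda_i\le\pi_{e_i}$.

Define $g(\theta)=v_{e_i}-c/(\lambda_i\theta)$ on $(Q_i,Q_{i-1}]$, and $g=0$ on $[0,Q_k]$. The payoff is exactly $\int_0^1g$. By part 1 and the bounds on $c/\lambda_i$, we have $|\theta g(\theta)-U_t(\theta)|\le c$. So the integrals of $g$ and $U_t(\theta)/\theta$ over $[c,1]$ differ by at most $c\ln(1/c)$.

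If the portfolio is nonempty, its last application is worth its cost, so $Q_{k-1}\ge c$. Thus at most one application's interval meets $(0,c)$, and $\int_0^cg\in[-c,c]$. Also $\int_0^cU_t(\theta)\,d\theta/\theta\in[0,c]$. These two integrals differ by at most $2c$. ∎

Theorem 2 needs two lemmas. The first says that only the tails of the signals matter in a congested class.

**Lemma 4.** *Fix a market whose signals are unbounded above, and a sequence of profiles with $\Lambda_j\to\infty$. If $e,e'\in j$ and $\bar D_e(y)\le\kappa\bar D_{e'}(y)$ for all $y\ge y_0$, then $\limsup p_e/p_{e'}\le\kappa$.*

*Proof.* Let $A(y)=\Pr[B_j\le y]=\Pr[\mathrm{Poi}(\Lambda_j(y))<L]$. Choose $y_1>y_0$ such that every signal distribution in class $j$ gives positive mass to $(y_0,y_1]$. Then $\Delta:=\Lambda_j(y_0)-\Lambda_j(y_1)\to\infty$. Writing $\mathrm{Poi}(\Lambda_j(y_0))$ as a sum of two independent Poisson variables gives
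$$A(y_0)\le A(y_1)\Pr[\mathrm{Poi}(\Delta)<L]=o(A(y_1)).$$
By Lemma 1(1), $p_e\le A(y_0)+\kappa p_{e'}$ and $p_{e'}\ge A(y_1)\bar D_{e'}(y_1)$. The claim follows. ∎

The second lemma is a gross substitutes argument, in which the continuous variable $\theta$ supplies the strict inequality.

**Lemma 5.** *Given weights $w_e>0$, at most one finite vector $\rho\ge0$ makes the prices $\rho_{j(e)}/w_e$ competitive.*

*Proof.* Suppose $\rho$ and $\rho'$ both do, and that $J=\{j:\rho'_j>\rho_j\}$ is nonempty. For each type with an option in $J$, let $d_t(\theta)$ be the best surplus $\theta v_e-\pi_e$ inside $J$ minus the best surplus outside $J$ (including $\bot$), under $\rho$. Define $d_t'$ in the same way under $\rho'$. These functions are continuous, $d_t>d_t'$ everywhere, and $d_t'(0)<0$.

The classes in $J$ are full under $\rho'$, and their capacities are respected under $\rho$. Summing over types with an option in $J$, we get
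$$\sum_t\mu_t\Pr[d_t(\theta)>0]\le\sum_{j\in J}S_j\le\sum_t\mu_t\Pr[d'_t(\theta)\ge0].\tag{8}$$
For each $t$, the set $\{d_t'\ge0\}$ is contained in $\{d_t>0\}$. By (8), it is nonempty for some $t$, and its smallest point $\theta_0$ is positive. By continuity, $d_t>0$ on an interval just to the left of $\theta_0$. So the left side of (8) is strictly larger than the right side, a contradiction. Thus $\rho'\le\rho$, and by symmetry $\rho'=\rho$. ∎

**Proof of Theorem 2.** *Part 1.* Pass to a subsequence along which the prices converge in $[0,\infty]$, and the law of $(\theta,e^*)$ from Theorem 1 converges weakly for each type. In the limit, $\theta$ is uniform and capacities are respected. By Theorem 1(2), a class with a positive limiting price is full.

Consider the nonnegative continuous function
$$(\theta,e)\mapsto U_t(\theta)-\theta v_e+\min\{\pi_e,2\}.$$
It converges uniformly along the subsequence, and its expectation is at most $c$ by Theorem 1(1). So it vanishes almost surely in the limit. It is at least $1$ when $\pi_e\ge2$, so the limiting $e^*$ attains $U_t(\theta)$. The limit is therefore a competitive equilibrium.

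The function $U_t$ is convex and piecewise linear, with $U_t(0)=0$, and $v_{e^*}=U_t'(\theta)$ almost surely. So the expected match value is $U_t(1)$. Theorem 1(3) gives the payoff, by bounded convergence. Spending is the difference, $\mathbb E[v_{e^*}-U_t(\theta)/\theta]=\mathbb E[\pi_{e^*}/\theta]$.

*Part 2.* If some option $e\in j$ has a positive limiting price, then $p_e\to0$, and $\Lambda_j\to\infty$ by Lemma 1(2). Lemma 4, applied in both directions, gives $p_e/p_{e'}\to w_e/w_{e'}$ for all pairs in the class. So $w_e\pi_e$ has the same limit $\rho_j$ for all $e\in j$. This also holds, with $\rho_j=0$, if all prices in the class tend to zero. We cannot have $\rho_j=\infty$, since the class would then be both empty and full.

Lemma 5 now identifies $\rho$, and the prices determine the payoffs and the law of $v_{e^*}=U_t'(\theta)$. If some $\rho_j>0$, then class $j$ is full and total spending is positive. If $\rho=0$, then almost every student gets a highest-value option.

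*Part 3.* Suppose type $t$ gets less than $v_e$ with positive probability. Then the limiting price of $e$ is positive, since otherwise $e$ would be a strictly better choice for every $\theta>0$. So class $j(e)$ is full and $\Lambda_{j(e)}\to\infty$.

If $e'$ is in the same class and $m_{e'}<m_e$, then $\bar D_{e'}(y)/\bar D_e(y)\to0$. Lemma 4 gives $\pi_e/\pi_{e'}=p_{e'}/p_e\to0$. Hence $\pi_{e'}\to\infty$, and nobody enrolls through $e'$ in the limit. ∎

## C Omitted Proofs from Section 4

**Tightness in Theorem 4.** We use unnormalized masses and values. Dividing masses and seats by the total mass, and values by the largest value, does not change the ratio below.

Put $\gamma=1/(2R)$, and fix an integer $H\ge1$ and a number $b>1$. The market is as follows.

- For $0\le i\le H+1$, class $i$ has $\gamma^i$ seats.
- For $0\le i\le H$, type $i$ has mass $\gamma^i$ and two options of value $R^i$. One is in class $i$ and has weight $w=1$. The other is in class $i+1$ and has weight $w=R$.
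- One further type has mass $b$ and a single option, in class $0$, with weight $R$ and value $v^\circ=\frac{1-\gamma}{R(1-1/b)}$.

All multiplicities are infinite, and $\bar D_e(y)=\min\{1,w_e\exp(-y)\}$. These signals have ratio at most $R$ and satisfy the hypothesis of Theorem 2(2).

We check that $\rho_i=(1-\gamma)R^i$ is competitive. Both options of type $i$ cost $(1-\gamma)R^i$, so this type buys with probability $\gamma$. Send all these buyers to class $i+1$, which they fill exactly. The further type faces the price $(1-\gamma)/R$ and buys with probability $1/b$, which fills class $0$ exactly.

By Theorem 2(2), along every sequence of equilibria with $c\to0$,
$$W\to\gamma\sum_{i=0}^H2^{-i}+v^\circ.$$
Assigning type $i$ to class $i$ shows that $\mathrm{OPT}\ge\sum_{i=0}^H2^{-i}$. As $H,b\to\infty$, the ratio of these two expressions tends to
$$\gamma+\frac{1-\gamma}{2R}=2\gamma-\gamma^2=\beta(R).\qquad∎$$

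**Proof of Theorem 6.** Let $a$ be in the support, and put
$$c_a=\max_{e\in E_{t(a)}}p_e\varphi_a(v_e).$$
By Lemma 1, every $p_e$ is positive and $a$ is unmatched with positive probability. So $c_a>0$, and $a$ uses all $K$ applications. The first hypothesis of Lemma 3 holds by the definition of $c_a$.

Let $a^i$ be $a$ without its $i$th application, and let $\Delta_i=W_a-W_{a^i}=p_{e_i}\varphi_{a^i}(v_{e_i})$. Since $N_e\ge K$, that application could be replaced by one of any option $e\in E_{t(a)}$. Optimality gives
$$\Delta_i\ge p_e\varphi_{a^i}(v_e)\ge p_e\varphi_a(v_e),$$
so $\Delta_i\ge c_a$. Hence
$$\varphi_a(v_{e_i})=(1-p_{e_i})\frac{\Delta_i}{p_{e_i}}\ge c_a\Bigl(\frac1{p_{e_i}}-1\Bigr),$$
which is the second hypothesis.

In any realization of the admissions, there is at most one application whose removal lowers the best offer, and the decrease is at most $V_a$. So $W_a\ge\sum_i\Delta_i\ge Kc_a$, and therefore $2\le\frac2K\sum_a\sigma_aW_a/c_a$. For any allocation, (6) now gives
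$$\sum_a\frac{\sigma_a}{c_a}\Bigl[\Bigl(1+\frac2K\Bigr)W_a-\beta(R)\,\mathbb EY_{t(a)}\Bigr]\ge0.$$
Some term in brackets is nonnegative. Since $W_a$ is the equilibrium payoff of type $t(a)$, this proves the theorem. ∎
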